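\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{problem}{\textbf{Problem}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dis}{\mathrm{dis}}

\begin{document}

\title{Per-attribute Private Learning of Every VC Class via Local Randomization and Iterated Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
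Long records make private learning expensive. Under pure differential privacy, a class of VC dimension $V$ over $D$ binary attributes may need $\Omega(VD)$ records. Per-attribute privacy, which gives each attribute its own budget, is known to reduce this cost for a few special tasks, but the general case has remained open. In this paper, we prove that a polynomial dependence on $D$ is never necessary. With budget $\epsilon$ per attribute, every class can be learned properly and agnostically to excess error $\alpha$ from $O(V/\alpha^2)+e^{O(\sqrt{\log D})}\,V\log^2(V/\alpha)/(\alpha\epsilon)$ records. A lower bound of $\Omega(V\log D/(\alpha\epsilon))$ shows that the exponents of $D$, $V$, $\alpha$ and $\epsilon$ are all optimal. The same subpolynomial dependence on $D$ holds for releasing any family of counting queries, and both results extend to heterogeneous budgets. Our framework starts from randomized response with budgets so large that the data are usually left intact. The difficulty is to bring these budgets down at a linear, rather than exponential, cost in sample size. This is done by an iterated geometric pooling over groups of users, whose result serves as the prior of a perturbed selection step. The algorithms use a trusted curator and are not computationally efficient.
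\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{single} user's record may hold thousands of attributes, such as genetic markers or the entries of a medical history. Without privacy constraints, this length does not affect the number of users needed for classification, which is governed by the VC dimension $V$ of the classifier class. Under pure differential privacy (DP) \cite{dmns}, it does. The generic learner for $D$ binary attributes uses a sample of size proportional to $VD$ \cite{klnrs}, and linear growth in $D$ is unavoidable already for classes with $V\le2$ \cite{fx}.

Standard DP hides the replacement of an entire record. Often a user is concerned with particular pieces of the record, and with some more than others. Wang, Ishii, Du, Cheng and Chen \cite{wang} built a distributed learning scheme around this observation. Its first phase applies randomized response (RR) to the most sensitive piece, at a level chosen for that piece. Its second phase lets several groups of users reach a common model through perturbed iterations. The general guarantee in which every attribute has its own budget is called per-attribute privacy.

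Ghazi, Kumar, Manurangsi and Steinke \cite{gkms} studied how much this guarantee can save. For histograms, the dependence on $D$ improves exponentially. For query workloads, they obtain separations that are polynomial in $D$. These savings use the way the task decomposes along the attributes. An arbitrary classifier has no such decomposition, since one changed attribute can alter the prediction of every member of the class. Their results thus leave a basic question open: \emph{does some class of small VC dimension still need polynomially many records in $D$ under per-attribute privacy?}

RR suggests that the answer may be no. With a budget of order $\log(mD)$ per attribute, it usually changes nothing in a group of $m$ records, so any learner can be run on its output. The obstacle is to reduce this budget to a prescribed $\epsilon$. Subsampling does so at a cost exponential in the initial budget, which restores the polynomial dependence on $D$. Taking the geometric mean of the output distributions of $k$ groups divides the budget by $k$. However, different groups may choose different good classifiers, and then the geometric mean has almost no mass on any of them.

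In this paper, we remove this obstacle and answer the question in the negative. We take from \cite{wang} the use of RR calibrated to a data piece. Our framework also resembles that scheme in having iterations that bring groups into agreement and a further perturbation step. In Phase~1, every group conditions a common measure on the classifiers that its randomized data would accept. The results are pooled geometrically, and the pooled measure is used in the next iteration. An iteration doubles the sensitivity of the measure, but it divides the logarithmic deficit of the good classifiers by a much larger factor. About $\sqrt{\log D}$ iterations suffice. In Phase~2, one classifier is selected with the final measure as the prior.

Our contributions fall into three parts:
\begin{enumerate}
\item Every VC class is learned under pure per-attribute privacy with an overhead $e^{O(\sqrt{\log D})}=D^{o(1)}$. To our knowledge, the best earlier bound valid for all classes was linear in $D$.
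\item The framework gives the same dependence on $D$ for synthetic data release. It applies to every problem whose loss can be estimated uniformly, and to arbitrary finite alphabets and heterogeneous budgets.
\item A lower bound shows that the learning result is optimal up to logarithms and the subpolynomial factor. We do not determine this factor exactly: it lies between $\log D$ and $e^{O(\sqrt{\log D})}$.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} states the problem. The framework is built in Section~\ref{sec:design}. Section~\ref{sec:perf} proves the upper and lower bounds, and Section~\ref{sec:concl} closes with open questions. Proofs not given in the text are in the Appendix.

\section{Related Works}\label{sec:related}
Under pure DP for whole records, the sample complexity of learning is characterized by the representation dimension \cite{bnsrep}, or equivalently by one-way communication complexity \cite{fx}. Under approximate DP, a sample nearly linear in the Littlestone dimension suffices \cite{my}. Both dimensions can grow linearly in $D$ while $V$ stays bounded. For counting queries, the general bounds grow like $D$ under pure DP \cite{blr} and like $\sqrt D$ under approximate DP \cite{hr}. Up to logarithms, these rates are necessary even for the $D$ attribute means \cite{ht,buv}.

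Attribute-level guarantees appear in \cite{km} and are an instance of metric privacy \cite{cabp}. Mechanisms for linear queries with nonuniform budgets are given in \cite{kpak}. If only the label is protected, the VC dimension governs learning \cite{ch,bnslabel}, because the public features can be used to discretize the class. This is not possible when all attributes are protected. The closest work is \cite{gkms}, which treats query workloads, histograms and their applications, and robust learning of halfspaces. The scheme of \cite{wang} concerns regularized linear classifiers. Its authors name attribute-dependent protection as a possible extension of that scheme, and do not study sample complexity over general classes.

Several tools below are borrowed. RR is due to Warner \cite{warner}, the division into groups follows sample-and-aggregate \cite{nrs}, and Phase~2 is the exponential mechanism \cite{mt}. The geometric mean of distributions is the logarithmic opinion pool \cite{gz}; Vyas, Kakade and Barak \cite{vkb} apply it to models trained on disjoint data. Finding two nested sets of comparable mass is the region-growing argument \cite{awerbuch}, and a related pigeonhole step is used for private learning in \cite{ggkm}. Enumerating the labelings of a sample follows \cite{bnslabel}. Our lower bound combines the packing method \cite{ht} with the class of lines from \cite{fx}. The new ingredient is the iteration that feeds pooled RR probabilities back as the base measure.

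\section{Preliminaries and Problem Statement}\label{sec:prelim}
This section fixes the data model, the tasks and the privacy requirement. The letters $C$, $C_0$, $C_1$, $c$ and the $O(\cdot)$ notation stand for absolute constants.

\subsection{System Setting}
A record is an element of $\cZ=\cZ_1\times\cdots\times\cZ_D$, where attribute $j$ takes $K_j=|\cZ_j|$ values and $2\le K_j<\infty$. Its length in bits is $d:=\log_2|\cZ|$, so $d=D$ for binary attributes. A trusted curator holds a dataset $S\in\cZ^n$. Privacy is required for all datasets. Accuracy is required when the records are drawn independently from an arbitrary unknown distribution $\cP$. For a function $f$ on $\cZ$, we write $f(\cP)$ for its expectation and $f(S)$ for its average over $S$.

\subsection{Classification and Query Release}
In classification, one attribute is a binary label $y$, and the others form the feature vector $x$. Let $\cH$ be a class of binary classifiers of VC dimension $V\ge1$. Put $\err_{\cP}(h):=\Pr[h(x)\ne y]$ and $\dis_{\cP}(h,h'):=\Pr[h(x)\ne h'(x)]$, and define $\err_S$ and $\dis_S$ empirically. Let $h^\star$ minimize $\err_{\cP}$ over $\cH$. The goal is a classifier $\hat h$ with $\err_{\cP}(\hat h)\le\err_{\cP}(h^\star)+\alpha$, where $\alpha\in(0,\frac12]$. The learner is \emph{proper} if $\hat h\in\cH$, and $\cP$ is \emph{realizable} if $\err_{\cP}(h^\star)=0$.

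In query release, $\cQ$ is a family of functions $\cZ\to\{0,1\}$ of VC dimension $V\ge1$; note that $V\le\log_2|\cQ|$. The goal is a synthetic dataset $\theta$ with
\[
\|\theta-\cP\|_{\cQ}:=\max_{q\in\cQ}|q(\theta)-q(\cP)|\le\alpha .
\]

We use the following classical facts.

\begin{lemma}\label{lem:vc}
Let $\mathcal F$ be a class of $\{0,1\}$-valued functions of VC dimension at most $V$, and let $S\sim\cP^r$.
\begin{enumerate}
\item[(i)] $\mathcal F$ has at most $(r+1)^V$ restrictions to any $r$ points.
\item[(ii)] With probability at least $0.99$, every $f\in\mathcal F$ satisfies $|f(S)-f(\cP)|\le C_0\sqrt{V/r}$, where $C_0\ge1$.
\item[(iii)] With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies $|\sqrt{f(S)}-\sqrt{f(\cP)}|\le\Delta(r,\delta)$, where
\[
\Delta(r,\delta):=2\sqrt{\frac{V\ln(2r+1)+\ln(8/\delta)}{r}}.
\]
\end{enumerate}
\end{lemma}
Parts (i) and (ii) are in \cite[Sec.~3]{bbl}. Part (iii) follows from the two relative deviation bounds in \cite[Thm.~5.1]{bbl}, since $\sqrt a-\sqrt b\le(a-b)/\sqrt a$ for $a>b\ge0$.

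\subsection{Privacy-preserving Problem}
\textbf{Privacy requirement}. Attribute $j$ has a finite budget $\epsilon_j>0$. We order the attributes so that $\epsilon_1\le\cdots\le\epsilon_D$ and assume $\epsilon_1\le1$. Two datasets are \emph{$j$-neighbors} if they differ only in attribute $j$ of one record.

\begin{definition}\label{def:priv}
An algorithm $A$ is \emph{$\beps$-private} if, for every $j$, all $j$-neighbors $S,S'$ and every set $\mathcal O$ of outputs,
\[
\Pr[A(S)\in\mathcal O]\le e^{\epsilon_j}\Pr[A(S')\in\mathcal O].
\]
\end{definition}

For datasets of equal size, let $\rho(S,S')$ be the sum of the budgets of all entries in which they differ. Changing one entry at a time shows that the same inequality holds for any $S,S'$ with the factor $e^{\rho(S,S')}$.

\begin{problem}\label{prob}
How many records does $\beps$-private learning, or query release, require in the worst case over classes of VC dimension $V$? In particular, for binary attributes with a common budget, must this number grow polynomially in $D$?
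\end{problem}

\textbf{Cost of a budget profile}. The budgets enter our bounds through the single quantity
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{1\le j\le D}\frac{\ln N_j}{\epsilon_j},\qquad N_j:=1+\sum_{i\le j}(K_i-1).
\end{equation}
It satisfies $\Lambda\ge(\ln2)/\epsilon_1$. For binary attributes with a common budget $\epsilon$, we have $\Lambda=\ln(D+1)/\epsilon$. For $g\ge1$, we also set
\begin{equation}\label{eq:Psi}
J(g):=\bigl\lceil\sqrt{\log_2(2g)}\,\bigr\rceil,\qquad \Psi(g):=J(g)^2\,8^{J(g)} .
\end{equation}
Thus $\Psi(g)=e^{O(\sqrt{\log 2g})}$ grows more slowly than every positive power of $g$.

\subsection{System Overview}
The framework selects an element of a finite set $\Theta$ of candidates. Its parameters are a group size $m$, a resolution $\gamma\ge0$ and a number of iterations $J\ge1$. The task is described by a public rule with which a group scores the candidates.

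\begin{assumption}\label{ass}
Every $z\in\cZ^m$ has a nonempty list $\cL_z$ of at most $W$ functions $\ell:\Theta\to[0,\infty)$. Each of these functions vanishes at some candidate, and each candidate is a zero of some function in some list.
\end{assumption}

The remaining parameters are
\begin{equation}\label{eq:param}
B:=2^J,\quad \lambda:=3\Lambda+\frac{\ln m}{\epsilon_1},\quad k:=\lceil2^{J+3}\lambda\rceil .
\end{equation}
Since $2/\epsilon_1<\lambda\le\Lambda(3+\log_2m)$, we have
\begin{equation}\label{eq:k}
k\epsilon_1>2^{J+4},\qquad k=O\bigl(2^J\Lambda\ln(2m)\bigr).
\end{equation}
Given $n\ge3km$ records, the curator proceeds as follows.
\begin{enumerate}
\item It divides the first $3km$ records into groups $z_1,\dots,z_{3k}\in\cZ^m$.
\item In Phase~1, it computes measures $\nu_1,\dots,\nu_J$ on $\Theta$ from the RR probabilities of the groups. These measures are not released.
\item In Phase~2, it draws and releases one candidate, using $\nu_J$ as the prior.
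\end{enumerate}

\section{Privacy-Preserving Framework Design}\label{sec:design}
We now specify the two phases and prove that their combination satisfies Definition~\ref{def:priv}.

\subsection{Privacy-Preserving Approach in Phase 1}
\textbf{Local randomization}. Consider RR applied independently to all entries of a group, with the inflated budget $\lambda\epsilon_j$ for attribute $j$.

\begin{definition}\label{def:rr}
For $z,w\in\cZ^m$, the probability that $z$ is reported as $w$ is
\[
R(z,w):=\frac{e^{-\lambda\rho(z,w)}}{\prod_{j=1}^D\bigl(1+(K_j-1)e^{-\lambda\epsilon_j}\bigr)^m}.
\]
\end{definition}

\begin{proposition}\label{prop:rr}
(i) If $z,z'$ are $j$-neighbors, then $R(z,w)\le e^{\lambda\epsilon_j}R(z',w)$ for all $w$. (ii) $R(z,z)\ge3/4$ for all $z$.
\end{proposition}
See Appendix~\ref{app:rr} for the proof.

\textbf{Iterated pooling}. For a score $\ell$ and an integer $s\ge0$, let $A(\ell,s):=\{\theta\in\Theta:\ell(\theta)\le s\gamma\}$. This set is nonempty by Assumption~\ref{ass}. For a measure $\nu$, write $\nu(\theta\mid A):=\nu(\theta)\mathbf 1[\theta\in A]/\nu(A)$. Let $\nu_0$ be the uniform distribution on $\Theta$, and put $s_{t,b}:=2(t-1)B+2b$. Iteration $t=1,\dots,J$ consists of three updates:
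\begin{align}
\pi^t_w(\theta)&:=\frac{1}{B|\cL_w|}\sum_{\ell\in\cL_w}\sum_{b=1}^B\nu_{t-1}\bigl(\theta\mid A(\ell,s_{t,b})\bigr),\label{eq:pi}\\
g^t_i(\theta)&:=\sum_{w\in\cZ^m}R(z_i,w)\,\pi^t_w(\theta),\label{eq:g}\\
\nu_t(\theta)&:=\frac23\max_{|I|=2k}\Bigl(\prod_{i\in I}g^t_i(\theta)\Bigr)^{1/(2k)}.\label{eq:nu}
\end{align}
Here $w$ ranges over $\cZ^m$, $i$ over $\{1,\dots,3k\}$, and $I$ over subsets of $\{1,\dots,3k\}$. In \eqref{eq:pi}, the common measure is conditioned on the candidates that a report $w$ accepts, at one of $B$ tolerances. In \eqref{eq:g}, this is averaged over the randomized report of group $i$. In \eqref{eq:nu}, each candidate receives the geometric mean of its $2k$ largest probabilities.

\begin{proposition}\label{prop:sens}
For every dataset and every $t$, the measure $\nu_t$ is strictly positive and $\nu_t(\Theta)\le1$. If $\nu_t,\nu_t'$ are computed from $j$-neighbors, then for all $\theta$,
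\begin{equation}\label{eq:sens}
\bigl|\ln\nu_t(\theta)-\ln\nu'_t(\theta)\bigr|\le\frac{(2^t-1)\lambda}{2k}\,\epsilon_j .
\end{equation}
\end{proposition}
See Appendix~\ref{app:sens} for the proof.

\subsection{Privacy-Preserving Approach in Phase 2}
Let $u_S:\Theta\to\mathbb R$ be an objective whose values change by at most $1$ when one record is replaced. The curator releases $\hat\theta$ drawn according to
\begin{equation}\label{eq:em}
\Pr[\hat\theta=\theta]\ \propto\ \nu_J(\theta)\,e^{-\epsilon_1u_S(\theta)/4}.
\end{equation}

\begin{theorem}\label{thm:priv}
Under Assumption~\ref{ass}, the algorithm \eqref{eq:pi}--\eqref{eq:nu}, \eqref{eq:em} is $\beps$-private.
\end{theorem}
\begin{proof}
Take $j$-neighbors. By \eqref{eq:param} and \eqref{eq:sens}, $\ln\nu_J(\theta)$ changes by at most $\epsilon_j/16$. The exponent in \eqref{eq:em} changes by at most $\epsilon_1/4\le\epsilon_j/4$. So every weight in \eqref{eq:em}, and hence their sum, changes by a factor of at most $e^{\epsilon_j/2}$. The probabilities change by a factor of at most $e^{\epsilon_j}$.
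\end{proof}

\subsection{Discussions}
\textbf{Role of randomized response}. In \cite{wang}, a user samples the randomized report. Here the curator sums over all possible reports, so the guarantee is a central one. Without this sum, a candidate rejected by a group would have probability zero, and the logarithms in \eqref{eq:sens} could not be controlled. Mixing $\pi^1_{z_i}$ with the uniform distribution would bound the change of its logarithm only by about $\ln|\Theta|$, which can be of order $VD$. RR bounds it by $\lambda\epsilon_j$, which is $O(\log(mD))$ for binary attributes with a common budget.

\textbf{Accumulation over iterations}. The previous measure occurs in both the numerator and the denominator of \eqref{eq:pi}. This causes the factor $2^t$ in \eqref{eq:sens}, so only a few iterations are affordable. The next section shows that a few are enough.

\section{Performance Analysis}\label{sec:perf}
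We first bound the mass that Phase~1 places on good candidates. This bound is then applied to classification, query release and general estimation. Finally, we prove a lower bound.

\subsection{Performance Metric}
Let $L:\Theta\to[0,\infty)$ be a true loss, which may depend on $\cP$ and is unknown to the algorithm. We call a group $z$ \emph{accurate} if some $\ell\in\cL_z$ satisfies $\max_\theta|\ell(\theta)-L(\theta)|\le\gamma$. Let
\[
T_s:=\{\theta:L(\theta)\le s\gamma\},\qquad M_t:=-\ln\nu_t(T_{2tB+1}).
\]
The deficit $M_t$ measures how unlikely the good candidates are after $t$ iterations. The following lemma is the main step of the analysis.

\begin{lemma}\label{lem:mass}
Suppose that at least $2k$ groups are accurate. Then $M_0\le\ln|\Theta|$ and
\begin{equation}\label{eq:rec}
M_t\le M_{t-1}/B+\ln(2BW)
\end{equation}
for $t=1,\dots,J$. Consequently,
\begin{equation}\label{eq:M}
M_J\le M:=B^{-J}\ln|\Theta|+2\ln(2BW).
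\end{equation}
If $\gamma=0$, the first term of $M$ can be omitted.
\end{lemma}
\begin{proof}
An accurate group has a score within $\gamma$ of $L$, and a zero of this score lies in $T_1$. Hence $M_0\le\ln|\Theta|$.

Fix $t\ge1$, and assume inductively that $M_{t-1}$ is finite. Put $p_b:=\nu_{t-1}(T_{s_{t,b}+1})$ for $b=0,\dots,B$. Then
\[
e^{-M_{t-1}}=p_0\le p_1\le\cdots\le p_B\le1 .
\]
The $B$ ratios $p_{b-1}/p_b$ have product at least $e^{-M_{t-1}}$. So some $b\in\{1,\dots,B\}$ satisfies
\begin{equation}\label{eq:plateau}
p_{b-1}/p_b\ge e^{-M_{t-1}/B}.
\end{equation}
Write $s=s_{t,b}$, so that $p_{b-1}=\nu_{t-1}(T_{s-1})$ and $p_b=\nu_{t-1}(T_{s+1})$.

Let $z_i$ be accurate, and let $\ell\in\cL_{z_i}$ be within $\gamma$ of $L$. Then
\[
T_{s-1}\subseteq A(\ell,s)\subseteq T_{s+1}.
\]
Keep only the term $w=z_i$ in \eqref{eq:g} and the term $(\ell,b)$ in \eqref{eq:pi}. By Proposition~\ref{prop:rr}(ii), every $\theta\in T_{s-1}$ satisfies
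\[
g^t_i(\theta)\ge\frac34\cdot\frac1{BW}\cdot\frac{\nu_{t-1}(\theta)}{p_b}.
\]
The right side is the same for all accurate groups. Choosing $2k$ of them as the set $I$ in \eqref{eq:nu} and summing over $T_{s-1}$, we get
\[
\nu_t(T_{2tB+1})\ge\nu_t(T_{s-1})\ge\frac{1}{2BW}\cdot\frac{p_{b-1}}{p_b}.
\]
With \eqref{eq:plateau}, this proves \eqref{eq:rec}. Iterating it gives \eqref{eq:M}, because $\sum_{i\ge0}B^{-i}\le2$. If $\gamma=0$, all the sets $T_s$ coincide. Then $p_{b-1}=p_b$, and $M_t\le\ln(2BW)$ for every $t\ge1$.
\end{proof}

The lemma is deterministic, so the reuse of the same groups in all iterations causes no difficulty. Adding Phase~2 gives the following statement.

\begin{lemma}\label{lem:util}
Let $S\sim\cP^n$. Suppose that $L$ does not depend on $S$ and that $z\sim\cP^m$ is accurate with probability at least $5/6$. Let $T:=T_{2JB+1}$, and let $M$ be as in Lemma~\ref{lem:mass}. With probability at least $0.94$,
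\begin{equation}\label{eq:util}
u_S(\hat\theta)\le\max_{\theta\in T}u_S(\theta)+\frac{4(M+3)}{\epsilon_1}.
\end{equation}
\end{lemma}
See Appendix~\ref{app:util} for the proof.

\subsection{Generalization Error Analysis}
We can now answer Problem~\ref{prob} for classification. From here on, $\omega:=\ln(2dV/\alpha)$.

\begin{theorem}\label{thm:learn}
For every class $\cH$ of VC dimension $V$ and every budget profile, there is a proper $\beps$-private learner with the following guarantee. If
\begin{equation}\label{eq:nlearn}
n\ge C\left(\frac{V}{\alpha^2}+\Psi(d)\,\omega^2\,\frac{\Lambda V}{\alpha}\right),
\end{equation}
then $\err_{\cP}(\hat h)\le\err_{\cP}(h^\star)+\alpha$ with probability at least $0.9$, for every $\cP$. For realizable $\cP$, the term $V/\alpha^2$ is not needed.
\end{theorem}
\begin{proof}
We choose the scores, fix the parameters, and then bound the error.

\emph{Scores.} Take $\Theta=\cH$, and let $u_S(h)=n\,\err_S(h)$. For a group $z$, let
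\[
\cL_z:=\bigl\{\,h\mapsto\sqrt{\dis_z(h,h')}\ :\ h'\in\cH\,\bigr\}.
\]
Such a function depends on $h'$ only through its values on the $m$ feature vectors of $z$, and it vanishes at $h'$. So Assumption~\ref{ass} holds with $W=(m+1)^V$, and privacy follows from Theorem~\ref{thm:priv}.

Let $L(h):=\sqrt{\dis_{\cP}(h,h^\star)}$ and $\gamma:=\Delta(m,1/6)$. The class $\mathcal F:=\{\mathbf 1[h\ne h^\star]:h\in\cH\}$ has VC dimension $V$. By Lemma~\ref{lem:vc}(iii), a random group is accurate with probability at least $5/6$, as witnessed by the score with $h'=h^\star$.

\emph{Parameters.} Put $\tau:=\alpha/11$, $J:=J(d)$ and
\[
m:=\lceil C_1J^2B^2V\omega/\alpha\rceil .
\]
Since $J=O(\omega)$, we have $\ln(2m+1)=O(\omega+\ln C_1)$. A sufficiently large $C_1$ therefore gives
\begin{equation}\label{eq:gamma}
(2JB+1)\gamma\le\sqrt\tau .
\end{equation}
By \eqref{eq:k}, $3km=O(\Psi(d)\omega^2\Lambda V/\alpha)$. Hence $n\ge3km$ when $C$ is large.

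There are $|\cZ|/2$ feature vectors, so Lemma~\ref{lem:vc}(i) gives $\ln|\cH|\le Vd$. As $B^J=2^{J^2}\ge2d$, we obtain
\[
M\le V+2\ln(2B)+2V\ln(m+1)=O(V\omega).
\]
Recall that $1/\epsilon_1\le\Lambda/\ln2$. For large $C$, the second term of \eqref{eq:nlearn} thus ensures
\begin{equation}\label{eq:slack}
4(M+3)/\epsilon_1\le\tau n .
\end{equation}

\emph{Error.} The function $\Delta(r,\delta)$ decreases in $r$, so $\Delta(n,0.01)\le\Delta(m,0.01)\le2\gamma\le\sqrt\tau$. By Lemma~\ref{lem:vc}(iii), with probability at least $0.99$, all $h\in\cH$ satisfy
\begin{equation}\label{eq:full}
\bigl|\sqrt{\dis_S(h,h^\star)}-\sqrt{\dis_{\cP}(h,h^\star)}\bigr|\le\sqrt\tau .
\end{equation}
Assume \eqref{eq:util} and \eqref{eq:full}. If $h\in T$, then $L(h)\le\sqrt\tau$ by \eqref{eq:gamma}. Thus $\dis_S(h,h^\star)\le4\tau$, and $\err_S(h)\le\err_S(h^\star)+4\tau$. From \eqref{eq:util} and \eqref{eq:slack},
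\[
\err_S(\hat h)\le\err_S(h^\star)+5\tau .
\]

If $\cP$ is realizable, then almost surely the error of a classifier equals its disagreement with $h^\star$, both on $S$ and under $\cP$. In this case \eqref{eq:full} gives $\err_{\cP}(\hat h)\le(\sqrt5+1)^2\tau\le\alpha$.

For general $\cP$, we use $n\ge CV/\alpha^2$. By Lemma~\ref{lem:vc}(ii), with probability at least $0.99$ we have $|\err_S(h)-\err_{\cP}(h)|\le\tau$ for all $h\in\cH$. The excess error is then at most $7\tau\le\alpha$. In both cases the total failure probability is at most $0.08$.
\end{proof}

\subsection{Query Release and General Estimation}
Other choices of scores give the remaining upper bounds.

\begin{theorem}\label{thm:query}
For every family $\cQ$ of VC dimension $V$, there is an $\beps$-private algorithm that outputs a synthetic dataset $\hat\theta$ with $\|\hat\theta-\cP\|_{\cQ}\le\alpha$, with probability at least $0.9$, whenever
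\[
n\ge C\,\Psi(d/\alpha)\,\omega\,\frac{\Lambda V}{\alpha^2}.
\]
\end{theorem}
\begin{proof}
Put $\tau:=\alpha/4$, $J:=J(d/\alpha)$, $\gamma:=\tau/(2JB+1)$ and $m:=\lceil C_0^2V/\gamma^2\rceil$. Then $\ln(2m)=O(\omega)$, so \eqref{eq:k} gives $n\ge3km$ for large $C$.

Take $\Theta=\cZ^m$, and let $\cL_z$ contain the single function $\theta\mapsto\|\theta-z\|_{\cQ}$. Assumption~\ref{ass} holds with $W=1$. Let $u_S(\theta):=n\|\theta-S\|_{\cQ}$ and $L(\theta):=\|\theta-\cP\|_{\cQ}$. By Lemma~\ref{lem:vc}(ii) and the triangle inequality, a group is accurate with probability at least $0.99$. With the same probability, $\|S-\cP\|_{\cQ}\le\tau$.

We have $\ln|\Theta|\le md$ and $B^J\ge2d/\alpha$. Also $\alpha m/2\ge8(2B+1)^2\ge2\ln(2B)+3$. Hence $M+3\le\alpha m$. Since $n\epsilon_1\ge3km\epsilon_1\ge96m$, the last term of \eqref{eq:util} is at most $\tau n$.

When $\|S-\cP\|_{\cQ}\le\tau$, each $\theta\in T$ has $u_S(\theta)\le2\tau n$. Then \eqref{eq:util} gives $\|\hat\theta-S\|_{\cQ}\le3\tau$, and so $\|\hat\theta-\cP\|_{\cQ}\le\alpha$. The failure probability is at most $0.07$.
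\end{proof}

The next theorem makes no assumption on the size or structure of the decision space.

\begin{theorem}\label{thm:general}
Consider any set of decisions with nonnegative losses $L_{\cP}$. Suppose that every $z\in\cZ^m$ determines a nonnegative function $\ell_z$ on the decisions, with a zero $\theta_z$. Let $J=J(md)$ if $\gamma>0$, and $J=1$ if $\gamma=0$. There is an $\beps$-private algorithm using $O(2^J\Lambda m\ln(2m))$ records with the following guarantee. For every $\cP$ such that
\[
\Pr_{z\sim\cP^m}\Bigl[\sup_\theta|\ell_z(\theta)-L_{\cP}(\theta)|\le\gamma\Bigr]\ge\frac56,
\]
its output satisfies $L_{\cP}(\hat\theta)\le(J2^{J+1}+3)\gamma$ with probability at least $0.9$.
\end{theorem}
See Appendix~\ref{app:general} for the proof.

For example, let $f(z)$ be any estimator of a parameter $\theta(\cP)$ in a metric space, with error at most $\gamma$ with probability $5/6$. The theorem applies with $\ell_z$ the distance to $f(z)$ and $L_{\cP}$ the distance to $\theta(\cP)$.

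The case $\gamma=0$ gives a logarithmic overhead for replicable algorithms \cite{ilps}. Here, we call an algorithm \emph{replicable} if two runs with the same random seed and independent samples agree with probability at least $0.99$.

\begin{corollary}\label{cor:rep}
Suppose that a replicable algorithm uses $m$ records and returns an answer valid for $\cP$ with probability at least $0.99$. Then an $\beps$-private algorithm using $O(\Lambda m\ln(2m))$ records returns a valid answer with probability at least $0.8$.
\end{corollary}
This is also proved in Appendix~\ref{app:general}.

\subsection{Lower Bound}
The factor $\Lambda V/\alpha$ in \eqref{eq:nlearn} is necessary, provided that some attributes can be set aside to index $\Theta(V)$ subpopulations.

\begin{theorem}\label{thm:lower}
Let $v\ge5$ be an integer and $\alpha\le1/40$. Suppose that some of the feature attributes jointly form an index with at least $v+1$ values. Let $\Lambda'$ be the quantity \eqref{eq:Lambda} computed from the other attributes, including the label. There is a class of VC dimension at most $2v$ for which the following holds. Every $\beps$-private learner, proper or not, that has error at most $\alpha$ with probability at least $3/4$ on all realizable distributions needs
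\[
n\ge c\,\Lambda'v/\alpha .
\]
\end{theorem}
See Appendix~\ref{app:lower} for the proof.

\subsection{Comparisons and Discussions}
Consider binary attributes with a common budget $\epsilon$, and let $10\le V\le2^{D/2}$. Using half of the attributes as the index, Theorem~\ref{thm:lower} gives $\Omega(V\log D/(\alpha\epsilon))$. Standard $\epsilon$-DP implies Definition~\ref{def:priv} with all the other features merged into one attribute, so the same theorem gives $\Omega(VD/(\alpha\epsilon))$ in that model. The term $V/\alpha^2$ is needed for agnostic learning even without privacy. Table~\ref{tab} summarizes the resulting picture.

\begin{table}[t]
\caption{Worst-case factor multiplying $V/(\alpha\epsilon)$ in the sample complexity of learning, omitting $\log(V/\alpha)$ factors}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Pure privacy guarantee & Lower bound & Upper bound\\
\midrule
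Whole record & $\Omega(D)$ & $O(D)$ \cite{klnrs}\\
Label only & $\Omega(1)$ & $O(1)$ \cite{bnslabel}\\
Every attribute, earlier & & $O(D)$ \cite{klnrs}\\
Every attribute, this paper & $\Omega(\log D)$ & $e^{O(\sqrt{\log D})}$\\
\bottomrule
\end{tabular}
\end{table}

Up to a subpolynomial factor, protecting every attribute therefore costs no more than protecting the label alone. For query release at constant $\alpha$ and $\epsilon$, Theorem~\ref{thm:query} answers any $\mathrm{poly}(D)$ queries from $D^{o(1)}$ records. With whole-record privacy this is impossible, even under approximate DP \cite{buv}. For the particular tasks treated in \cite{gkms}, the algorithms there can be faster and their bounds sharper than ours.

\textbf{Effect of the budgets}. For binary attributes, $\Lambda=\max_j\ln(j+1)/\epsilon_j$. If the $j$th most sensitive attribute has budget at least $\epsilon_1\log_2(j+1)$, then $\Lambda=(\ln2)/\epsilon_1$, which is its value for the most sensitive attribute alone. It should be kept in mind that Definition~\ref{def:priv} protects a whole record only at level $\sum_j\epsilon_j$. The savings are paid for by this weaker guarantee.

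\textbf{Effect of the number of iterations}. The deficit falls by a factor $B^J$. The number of groups grows like $2^J$, and the group size like $(JB)^2$. Balancing these costs subject to $B^J\ge d$ produces $\Psi(d)$. A pooling rule with the same progress per iteration, but with sensitivity growing additively, would give a polylogarithmic overhead. We have not found one.

\section{Conclusion}\label{sec:concl}
We have shown that, under pure per-attribute privacy, the VC dimension governs the sample complexity of learning and query release up to factors subpolynomial in the record length. The proof applies randomized response with inflated budgets and restores the required budgets by iterated geometric pooling. For learning, a lower bound confirms the polynomial dependence on every parameter, including the cost of heterogeneous budgets.

Two questions remain. The first is whether $e^{O(\sqrt{\log D})}$ can be replaced by a power of $\log D$ for all classes, as it can for replicable algorithms. The second is which classes admit such sample sizes in polynomial time, since the sum in \eqref{eq:g} has exponentially many terms.

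\appendix
\subsection{Proof of Proposition~\ref{prop:rr}}\label{app:rr}
(i) The denominator of $R(z,w)$ does not depend on $z$, and $|\rho(z,w)-\rho(z',w)|\le\epsilon_j$.

(ii) Form the sequence $c_1\le c_2\le\cdots$ by writing $\epsilon_j$ exactly $K_j-1$ times, for $j=1,\dots,D$ in order. If the $l$th entry comes from attribute $j$, then $l+1\le N_j$, and \eqref{eq:Lambda} gives $\Lambda c_l\ge\ln(l+1)$. Since also $c_l\ge\epsilon_1$, we have $e^{-\lambda c_l}\le(l+1)^{-3}/m$. Therefore
\[
\sum_{j}(K_j-1)e^{-\lambda\epsilon_j}\le\frac1m\sum_{l\ge1}\frac{1}{(l+1)^3}\le\frac1{4m}.
\]
Using $1+x\le e^x$, we conclude that $R(z,z)\ge e^{-1/4}\ge3/4$. \qed

\subsection{Proof of Proposition~\ref{prop:sens}}\label{app:sens}
All claims hold for $t=0$. Assume that they hold for $t-1$.

The sets $A(\ell,s)$ are nonempty and $\nu_{t-1}$ is positive. So every $\pi^t_w$, and hence every $g^t_i$, is a probability distribution. Each $\theta$ is a zero of a score in some list $\cL_w$, which gives $\pi^t_w(\theta)>0$. As $R$ is positive, all $g^t_i(\theta)$ are positive, and so is $\nu_t(\theta)$. The inequality of arithmetic and geometric means gives
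\[
\nu_t(\theta)\le\frac23\cdot\frac1{2k}\sum_{i=1}^{3k}g^t_i(\theta).
\]
Summing over $\theta$ yields $\nu_t(\Theta)\le1$.

Now take $j$-neighbors, and let $a$ be the bound \eqref{eq:sens} for $t-1$. The sets in \eqref{eq:pi} do not depend on the dataset. In each conditional probability, the numerator and the denominator change by factors in $[e^{-a},e^a]$. So $\pi^t_w(\theta)$ changes by a factor in $[e^{-2a},e^{2a}]$.

At most one group contains the modified record. For that group, $\ln g^t_i(\theta)$ changes by at most $2a+\lambda\epsilon_j$, by Proposition~\ref{prop:rr}(i). For every other group, it changes by at most $2a$. Hence, for each fixed $I$, the logarithm of the geometric mean in \eqref{eq:nu} changes by at most
\[
2a+\frac{\lambda\epsilon_j}{2k}=\frac{(2^t-1)\lambda}{2k}\,\epsilon_j .
\]
Taking the maximum over $I$ preserves this bound. \qed

\subsection{Proof of Lemma~\ref{lem:util}}\label{app:util}
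The $3k$ groups are independent, and $k>32$ by \eqref{eq:k}. By Hoeffding's inequality, fewer than $2k$ of them are accurate with probability at most $\exp(-2\cdot3k/36)=e^{-k/6}<0.01$.

Fix a dataset with at least $2k$ accurate groups, and put $U:=\max_{\theta\in T}u_S(\theta)$. By Lemma~\ref{lem:mass}, the total weight of $T$ in \eqref{eq:em} is at least $e^{-M}e^{-\epsilon_1U/4}$. Since $\nu_J(\Theta)\le1$, the candidates violating \eqref{eq:util} have total weight at most $e^{-M-3}e^{-\epsilon_1U/4}$. One of them is selected with probability at most $e^{-3}<0.05$. \qed

\subsection{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor:rep}}\label{app:general}
Take $\Theta:=\{\theta_z:z\in\cZ^m\}$, $\cL_z:=\{\ell_z\}$, $L:=L_{\cP}$ and $n:=3km$. Assumption~\ref{ass} holds with $W=1$, and \eqref{eq:k} gives the stated sample size. We have $\ln|\Theta|\le md$. For both choices of $J$, Lemma~\ref{lem:mass} therefore gives $M\le1+2\ln(2B)\le1+1.4(J+1)$. Consequently,
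\begin{equation}\label{eq:votes}
4(M+3)\le16+5.6(J+1)<2^{J+4}<k\epsilon_1 .
\end{equation}
Use the objective
\[
u_S(\theta):=\bigl|\{i:\ell_{z_i}(\theta)>(2JB+2)\gamma\}\bigr|,
\]
which changes by at most $1$ when a record is replaced.

Appendix~\ref{app:util} shows that, with probability at least $0.94$, at least $2k$ groups are accurate and \eqref{eq:util} holds. Assume this event. If $\theta\in T$, no accurate group is counted in $u_S(\theta)$, so $u_S(\theta)\le k$. By \eqref{eq:util} and \eqref{eq:votes}, $u_S(\hat\theta)<2k$. Hence some accurate group is not counted in $u_S(\hat\theta)$, which gives $L(\hat\theta)\le(2JB+3)\gamma$. This proves the theorem.

For the corollary, let $A(z;r)$ be the replicable algorithm with seed $r$. Let $\theta_r$ be its most likely output for $z\sim\cP^m$, and let $p_r$ be the probability of that output. Two runs with seed $r$ agree with probability at most $p_r$, so $\mathbb E[1-p_r]\le0.01$. By Markov's inequality, $p_r<5/6$ with probability at most $0.06$. The probability that $p_r\ge5/6$ and $\theta_r$ is invalid is at most $0.01\cdot\frac65=0.012$.

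Draw $r$ independently of the data, and apply the theorem with $\gamma=0$, $\ell_z(\theta)=\mathbf 1[\theta\ne A(z;r)]$ and $L_{\cP}(\theta)=\mathbf 1[\theta\ne\theta_r]$. The algorithm is $\beps$-private for every $r$. If $p_r\ge5/6$, it returns $\theta_r$ with probability at least $0.9$. The total failure probability is at most $0.172$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write a record as $(a,x,y)$, where the index $a$ takes the values $0,\dots,v$, possibly among others. Number the remaining attributes in increasing order of budget, and choose $j$ with $\Lambda'=(\ln N_j)/\epsilon_j$.

\emph{Step 1: one subpopulation.} We construct a finite family $F$ of distributions of $(x,y)$ and a number $\phi\le1/2$ with four properties:
\begin{enumerate}
\item[(a)] All members of $F$ are realizable by one class of VC dimension at most $2$.
\item[(b)] Any two members can be coupled so that the two records are at distance $\rho\le2\epsilon_j$.
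\item[(c)] Each classifier has error at most $1/4$ on at most a fraction $\phi$ of the members.
\item[(d)] $\ln(1/\phi)\ge\frac1{11}\ln N_j$.
\end{enumerate}

Suppose first that $N_j\le2^{11}$. If attribute $j$ is the label, let $F$ consist of the point masses at $(x_0,0)$ and $(x_0,1)$ for a fixed $x_0$. Otherwise, take $x_0,x_1$ that differ only in attribute $j$. Let $F$ consist of the uniform distributions on $\{(x_0,1),(x_1,0)\}$ and on $\{(x_1,1),(x_0,0)\}$, coupled so that the labels agree. In both cases (a)--(d) hold with $\phi=1/2$.

Now suppose that $N_j>2^{11}$. Fix $x_0$. At least $N_j-1$ feature vectors either equal $x_0$ or differ from it in a single attribute of budget at most $\epsilon_j$. By Bertrand's postulate, there is a prime $p$ with $N_j/8<p^2\le N_j/2$. In particular, $p>16$. Identify $p^2$ of these vectors with the plane $\mathbb F_p^2$.

For each nonvertical line, $F$ contains the following distribution. The label is uniform. Given $y=1$, the point $x$ is uniform on the line, and given $y=0$, it is uniform on the rest of the plane. Indicators of lines have VC dimension at most $2$, which gives (a). Coupling with equal labels gives (b).

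For (c), fix a classifier. Let $\mu$, $Y$ and $Y'$ be the fractions of points that it labels $1$ in the plane, on a uniformly random nonvertical line, and off that line. The $p$ points of the line are pairwise independent, and each is uniform in its own column. Thus $\mathbb EY=\mu$ and $\mathrm{Var}(Y)\le1/(4p)$. An error of at most $1/4$ means $Y-Y'\ge1/2$, and then
\[
Y-\mu=(1-1/p)(Y-Y')\ge1/4 .
\]
By Chebyshev's inequality, this has probability at most $\phi:=4/p$. Finally, $\ln(p/4)\ge\frac12\ln p\ge\frac14\ln(N_j/8)\ge\frac2{11}\ln N_j$, which gives (d).

\emph{Step 2: $v$ subpopulations.} For $f=(f_1,\dots,f_v)\in F^v$, define $\cP_f$ as follows. With probability $1-40\alpha$, the record is a fixed one with $a=0$ and $y=0$. Otherwise, $a$ is uniform on $\{1,\dots,v\}$ and $(x,y)\sim f_a$. Consider the class whose members use one classifier from (a) for each $a\in\{1,\dots,v\}$ and predict $0$ elsewhere. It realizes every $\cP_f$ and has VC dimension at most $2v$.

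Call a classifier \emph{good for $f$} if its error under $\cP_f$ is at most $\alpha$. Its average error over the $v$ subpopulations is then at most $1/40$, so its error is at most $1/4$ on at least $0.9v$ of them. By (c), a fixed classifier is good for a uniformly random $f$ with probability at most
\begin{equation}\label{eq:few}
\sum_{i\le v/10}\binom vi\phi^{0.9v}\le e^{0.33v}\phi^{0.9v}\le\phi^{0.4v}.
\end{equation}
The first inequality is the entropy bound for binomial sums. The second uses $\phi^{1/2}\le e^{-0.34}$.

\emph{Step 3: privacy.} Fix $f^0\in F^v$, and let $S_0\sim\cP_{f^0}^n$. For any $f$, use (b) to couple $S_f\sim\cP_f^n$ with $S_0$, keeping the same indices. By Markov's inequality, with probability at least $3/4$ at most $160\alpha n$ records have $a\ne0$. On this event, $\rho(S_0,S_f)\le320\epsilon_j\alpha n$.

With probability at least $1/2$, this event occurs and the output of the learner $A$ on $S_f$ is good for $f$. Applying Definition~\ref{def:priv} to each coupled pair gives
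\[
\Pr[A(S_0)\text{ is good for }f]\ge\tfrac12e^{-320\epsilon_j\alpha n}.
\]
We average over $f$ and compare with \eqref{eq:few}. Since $v\ge5$ and $\phi\le1/2$,
\[
320\,\epsilon_j\alpha n\ge0.4v\ln(1/\phi)-\ln2\ge0.2v\ln(1/\phi).
\]
By (d), $n\ge\Lambda'v/(17600\,\alpha)$. \qed

\end{document}
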